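# THE PRICE OF THE FUNCTIONAL TERM IN PARTIALLY LINEAR FUNCTIONAL MODELS WITH HIGH DIMENSIONAL SCALAR COVARIATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a partially linear functional model with $p$ scalar covariates, an $s$-sparse coefficient vector can be estimated at the same rate as when the slope function is known. We ask whether it can be estimated with the same asymptotic minimax *risk*. In fixed dimension this requires the scalars to be uncorrelated with the curve. We prove that in high dimension it holds for all bounded kernels and all bounded, uniformly identifiable designs if and only if $s\log(p/s)\gg n^{1/3}$, under mild growth conditions. Below this threshold the whole classical efficiency loss can return. We also find the worst-case order of the risk when the curve almost determines the scalars, and its exact constant in two regimes. In one, the risk is the sum of the oracle risk and a Pinsker term. In the other, it is the maximum of two sparse risks.

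*Key words and phrases.* Functional data, sparsity, adaptive estimation, exact minimax constants, reproducing kernel Hilbert spaces.

## 1. Introduction.

Many studies record a curve and a long list of scalar measurements for each subject. A standard description of such data is the partially linear functional model (PLFM)

$$Y=\int_0^1X(t)f^0(t)\,dt+Z^T\gamma^0+\epsilon. \tag{1.1}$$

Here $f^0$ lies in a reproducing kernel Hilbert space (RKHS), $\gamma^0\in\mathbb R^p$ has at most $s$ nonzero entries, and $\epsilon\sim N(0,1)$ is independent of $(X,Z)$.

The high dimensional PLFM was studied in [12] through principal components. Xia, Hou, He and Lv [24] combined a kernel penalty with the Lasso, obtained the usual Lasso rate for $\gamma^0$, and interpreted this as an absence of any effect of the functional term on the linear part. Later, [14] gave minimax lower bounds and an upper bound that translates into squared error $O(s\log p/(n\kappa^2))$. Here $\kappa$ is the smallest eigenvalue of the covariance of $Z$ after regression on the curve. Parallel results for other partially linear models appear in [16, 25, 27]. The optimality statements in this literature hold up to constants, with $\kappa$ fixed.

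Rates alone cannot tell whether the functional term has an effect. For fixed $p$ the rate is $1/n$ whether or not $f^0$ is known, but the efficient variances agree only under Stein's orthogonality condition [22, 1, 19]. This leads to our question: *how much larger is the minimax risk for $\gamma^0$ than that of an oracle who knows $f^0$?*

We first compare the two risks design by design. If the functional linear model has prediction rate $n^{-2r/(2r+1)}$, as in [2], then the unknown slope costs only a factor arbitrarily close to one and an *additive* term of order $(n\kappa)^{-2r/(2r+1)}$. Boundedness alone gives $r=1$. Hence, for fixed $\kappa$, the slope is asymptotically free once $s\log(p/s)\gg n^{1/3}$, without any orthogonality. We show that this threshold is sharp. We then compute worst-case constants, allowing $\kappa\to0$.

The constant $2s\log(p/s)/n$ is known for orthogonal and isotropic Gaussian designs without a nuisance function [4, 23, 9]. For fixed $p$, a constant of Pinsker's type [17] occurs in the second-order risk of partially linear models [7]. We know of no earlier exact constant for the sparse part of (1.1).

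Our main tool is to reveal a noisy copy of the slope and bound its value through the identity of [8] between mutual information and mean squared error. Perturbation by a small amount of side information is an idea from Bayesian inference and stochastic localization [15, 5].

## 2. Theoretical results.

### 2.1. Notation and definitions.

A *design* is a law of the centered pair $(X,Z)$ together with a Mercer kernel $K$ on $[0,1]$, whose RKHS is $\mathcal H$. The design, $p$ and $s$ may depend on $n$. We write $\|\cdot\|$ for the $L_2$ norm under this law, $\Sigma=\mathbb EZZ^T$, and

$$\zeta_X(h)=\int_0^1X(t)h(t)\,dt,\qquad g_{u,h}=Z^Tu+\zeta_X(h),\qquad L=\log(p/s).$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the squared singular values of $h\mapsto\zeta_X(h)$ on $\mathcal H$. They are the eigenvalues of $K^{1/2}\mathcal CK^{1/2}$, where $\mathcal C$ is the covariance operator of $X$.

Given $n$ independent observations from (1.1), define

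$$\mathcal R=\inf_{\hat\gamma}\ \sup_{\|\gamma^0\|_0\le s,\ \|f^0\|_K\le1}\mathbb E\big[\|\hat\gamma-\gamma^0\|_2^2\ \big|\ (X_i,Z_i)_{i\le n}\big].$$

Let $\mathcal R^0\le\mathcal R$ be the same quantity with $f^0$ known. We call $\mathcal R/\mathcal R^0$ the *price* of the functional term. Since we condition on the covariates, no knowledge of their law is used. The symbols $o_P$, $O_P$ and "w.h.p." (with probability tending to one) refer to the covariates.

### 2.2. Upper bound.

We use four conditions.

**Condition A** (Eigenvalue condition). We have $\|g_{u,h}\|^2\ge\kappa\|u\|_2^2$ for all $u,h$, and $\Sigma\succeq\sigma I$. Here $0<\kappa\le\sigma\le1$, $\sigma$ is constant, and $\kappa$ may depend on $n$.

**Condition B** (Design condition). For constants $C_z,C_x,C_K$, we have $|z_j|\le C_z$, $\int X^2\le C_x^2$ and $K(t,t)\le C_K$. The scalars are scaled so that $\mathbb Ez_j^2\le1$.

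For constant $\kappa$ one may take $\sigma=\kappa$, and these become Conditions A and B of [24]. No upper bound on the spectrum of $\Sigma$ is imposed. We omit Condition C of [24], namely $\int h^2\le c\|\zeta_X(h)\|^2$ on $\mathcal H$. By Bessel's inequality, it would force $\dim\mathcal H\le cC_x^2$.

**Condition D** (Decay condition). For constants $M>0$ and $r\ge1$, we have $\mu_\ell\le M\ell^{-2r}$.

With $r=1$ this follows from Condition B, because $\sum_\ell\sqrt{\mu_\ell}\le(\operatorname{tr}\mathcal C\cdot\operatorname{tr}K)^{1/2}\le C_x\sqrt{C_K}$. Put

$$d=\Big(\frac{Mn\kappa}{\sigma}\Big)^{1/(2r+1)},\qquad \psi=\frac d{n\kappa}\asymp(n\kappa)^{-2r/(2r+1)}.$$

**Condition E** (Growth condition). We have $s/p\to0$, $\log^5(np)=O(\min(s,d))$ and $s\log^4(np)=o(n\kappa)$.

Under these conditions, Section 5 shows that

$$(2-o_P(1))\frac{sL}{n}\le\mathcal R^0\le(2+o_P(1))\frac{sL}{n\sigma}. \tag{2.1}$$

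**Theorem 2.1.** *Under Conditions A, B, D and E, for every fixed $\eta>0$,*

$$\mathcal R\le(1+\eta)\mathcal R^0+O_P(\psi).$$

*In particular, $\mathcal R/\mathcal R^0\to1$ in probability whenever $\psi=o(sL/n)$.*

The theorem compares the two risks without evaluating either. Note that $1/\kappa$ does not multiply $sL/n$. For example, let $r=2$, $p=n$ and $s\asymp\sqrt n$. Then the slope is free even at $\kappa=n^{-3/8}$, where $s\log p/(n\kappa^2)$ diverges.

For the exact constants, set

$$P_r=(2r+1)^{\frac1{2r+1}}\Big(\frac r{r+1}\Big)^{\frac{2r}{2r+1}},\qquad L_*=\min\Big\{L,\ \frac{2r+1}{2r}\log\frac ds\Big\}.$$

**Theorem 2.2.** *Assume Conditions A, B, D and E.*

*(i) If $d=O(s)$ and $sd\log^4(np)=o(n\kappa)$, then*

$$\mathcal R\le(1+o_P(1))(\mathcal R^0+P_r\psi)\le(1+o_P(1))\Big(\frac{2sL}{n\sigma}+P_r\psi\Big).$$

*(ii) If $d/s\to\infty$, then*

$$\mathcal R\le(1+o_P(1))\frac{2s}n\max\Big\{\frac L\sigma,\ \frac{L_*}\kappa\Big\}.$$

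For constant $\kappa$, the price is therefore at most $1/\kappa+o_P(1)$. To see this, pass to subsequences. Use Theorem 2.1 when $d=O(s)$, and use part (ii) with (2.1) when $d/s\to\infty$.

### 2.3. Lower bound.

**Theorem 2.3.** *Fix $\kappa=\sigma\in(0,1)$, $M>0$ and $r\ge1$, and assume Condition E.*

*(i) If $sL=O(n^{1/(2r+1)})$, there are $c>0$ and designs satisfying Conditions A, B and D whose price is at least $1+c$ w.h.p.*

*(ii) If $sL=o(n^{1/(2r+1)})$, then for each $\eta>0$ there are such designs whose price is at least $1/\kappa-\eta$ w.h.p.*

Taking $r=1$ in Theorems 2.1 and 2.3 answers our question.

**Corollary 2.4.** *Fix $\kappa=\sigma\in(0,1)$ and assume Condition E with $r=1$. The price tends to one in probability for every sequence of designs satisfying Conditions A and B if and only if $s\log(p/s)/n^{1/3}\to\infty$.*

The constants of Theorem 2.2 are also attained.

**Theorem 2.5.** *Let $r>1$ and assume Condition E. The design (3.1)–(3.2) below satisfies Conditions A, B and D, and*

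$$\mathcal R\ge(1-o_P(1))\times\begin{cases}\dfrac{2sL}{n\sigma}+P_r\psi,&d/s\to0,\\[3mm] \dfrac{2s}n\max\Big\{\dfrac L\sigma,\dfrac{L_*}\kappa\Big\},&d/s\to\infty.\end{cases}$$

*If $d\asymp s$, then $\mathcal R\ge c(sL/n+\psi)$ w.h.p. for some $c>0$.*

Theorems 2.1, 2.2(ii) and 2.5 show that, for $r>1$ and throughout Condition E, the worst-case risk has order

$$\frac{s}{n}\log\frac ps+\frac{s}{n\kappa}\log\Big(1+\frac{\min(d,p)}s\Big).$$

Thus confounding with the curve is charged at the effective dimension $d$, however large $p$ is.

These results have two limitations. First, the upper bounds use the minimax theorem, and we do not claim that a polynomial-time estimator attains them. Second, when $\psi$ is not negligible against $sL/n$, we obtain only the order of the worst-case risk if $d\asymp s$ or if the extra condition in Theorem 2.2(i) fails.

## 3. Least favourable designs.

Let $\phi_\ell(t)=\sqrt2\cos(\pi\ell t)$, and let $\omega_\ell,\omega_\ell'$ be independent random signs.

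The first design makes each scalar a noisy copy of one principal score. For $r>1$, set

$$X=\sum_{\ell\ge1}\ell^{-r/2}\omega_\ell\phi_\ell,\qquad K=M\sum_{\ell\ge1}\ell^{-r}\phi_\ell\otimes\phi_\ell, \tag{3.1}$$

$$z_j=\sqrt{\sigma-\kappa}\,\omega_j+\sqrt\kappa\,\omega_j'. \tag{3.2}$$

Then $\Sigma=\sigma I$, $\mu_\ell=M\ell^{-2r}$, and Conditions A and B hold. For $\theta\in\mathbb R^p$, the slope $f_\theta=-\sqrt{\sigma-\kappa}\sum_jj^{r/2}\theta_j\phi_j$ satisfies

$$g_{\theta,f_\theta}=\sqrt\kappa\sum_j\theta_j\omega_j',\qquad \|f_\theta\|_K^2\le\psi^{-1}\sum_j(j/d)^{2r}\theta_j^2. \tag{3.3}$$

The second design loads all the scalars on the same $q$ scores. Fix $\delta\in(0,1/4)$ and $\rho\in(0,1-\kappa]$. By the restricted isometry property of random sign matrices [6, Theorem 9.2], for $q=\lceil C_\delta sL\rceil$ there is a $q\times p$ matrix $A$ with entries $\pm q^{-1/2}$ such that

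$$(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2\quad\text{whenever }\|u\|_0\le2s.$$

Let $\omega=(\omega_1,\dots,\omega_q)^T$ and $x_j=(A^T\omega)_j$. Let $\bar x_j$ be $x_j$ clipped to $[-2/\delta,2/\delta]$. Set

$$X=q^{-1/2}\sum_{\ell\le q}\omega_\ell\phi_\ell,\qquad K=Mq^{1-2r}\sum_{\ell\le q}\phi_\ell\otimes\phi_\ell,\qquad z_j=\sqrt\rho\,\bar x_j+\sqrt{1-\rho}\,\omega_j'. \tag{3.4}$$

Conditions A, B and D hold with $\sigma=\kappa$. Every $\theta^T\omega$ equals $\zeta_X(h)$ for an $h$ with $\|h\|_K^2=q^{2r}\|\theta\|_2^2/M$.

## 4. Numerical illustration.

Consider (3.1)–(3.2) with $r=2$, $\sigma=1$, $p=n$, $s=\lfloor n^b\rfloor$ and fixed $\kappa$. By Section 2, the price converges to

$$\max\Big\{1,\ \frac{1-5b}{4(1-b)\kappa}\Big\}.$$

Table 1 evaluates this limit; its entries are not simulations. Each single coefficient has its efficient variance inflated by $1/\kappa$, yet the price for the whole vector is much smaller, and is often exactly one.

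**Table 1.** Limiting price of the functional term.

| | $\kappa=0.5$ | $\kappa=0.1$ | $\kappa=0.02$ |
|---|---|---|---|
| classical factor $1/\kappa$ | 2 | 10 | 50 |
| $b=0.05$ | 1 | 1.97 | 9.87 |
| $b=0.10$ | 1 | 1.39 | 6.94 |
| $b=0.15$ | 1 | 1 | 3.68 |
| $b=0.25$ | 1 | 1 | 1 |

## 5. Proofs.

This section contains the lemmas, and the theorems are proved in the Appendix. Put $Du=n^{-1/2}(Z_i^Tu)_{i\le n}$ and $Fh=n^{-1/2}(\zeta_{X_i}(h))_{i\le n}$. The rescaled response vector is $D\gamma^0+Ff^0+n^{-1/2}\xi$.

Throughout, $\xi,\xi',\xi''$ are independent standard Gaussian vectors and $\eta\in(0,1/2)$ is fixed. Implied constants may depend on $\eta$.

**Lemma 5.1.** *Under Condition B, with probability at least $1-1/n$,*

$$\|g_{u,h}\|\le\|Du+Fh\|_2+a(\|u\|_1+\|h\|_K)\quad\text{for all }u,h, \tag{5.1}$$

*where $a=C\log^2(np)/\sqrt n$.*

*Proof.* We use [21, Theorem 1] for the squared loss. Consider a class of functions bounded by $b$, whose Rademacher complexity is at most $\mathfrak R$ on every sample of size $n$. That theorem gives, with probability at least $1-1/n$ and uniformly over the class,

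$$\|g\|^2\le\|g\|_n^2+C(\|g\|_n\varrho+\varrho^2),\qquad \varrho=\mathfrak R\log^{3/2}n+b\sqrt{\log n/n},$$

where $\|\cdot\|_n$ is the empirical norm. Hence $\|g\|\le\|g\|_n+C'\varrho$. For the class $\{g_{u,h}:\|u\|_1+\|h\|_K\le1\}$, Condition B and the standard bounds for $\ell_1$ balls and Hilbert balls give $b=O(1)$ and $\mathfrak R=O(\sqrt{\log(2p)/n})$. The claim follows by homogeneity. ∎

We work on the event (5.1) from now on. Condition E gives

$$sa^2=o(\kappa),\qquad a^2=o(\kappa\psi),\qquad a^2=o(s/n). \tag{5.2}$$

Write $\operatorname{mmse}(V|W)=\mathbb E\|V-\mathbb E[V|W]\|_2^2$. By the minimax theorem [13, Chapter 2], $\mathcal R$ and $\mathcal R^0$ are the suprema of the Bayes risks over finitely supported priors. All remainder terms below are uniform over these priors.

Fix such a prior for $(\gamma,f)$. In the next lemma, $D$ may be any $n\times p$ matrix and $e\in\mathbb R^n$ any function of $f$. Set

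$$m=D\gamma+e,\qquad y_t=m+t^{-1/2}\xi,\qquad \mathcal E_t=\operatorname{mmse}(\gamma|y_t).$$

The function $\mathcal E_t$ is nonincreasing in $t$. Let $\mathcal R^0(D)$ be the minimax risk based on $D\gamma+n^{-1/2}\xi$. For side information $U$ such that $(\gamma,f,U)$ is independent of $\xi$, write

$$\Delta V=\mathbb E[V|y_t,U]-\mathbb E[V|y_t].$$

Orthogonality gives

$$\operatorname{mmse}(V|y_t)=\operatorname{mmse}(V|y_t,U)+\mathbb E\|\Delta V\|_2^2. \tag{5.3}$$

**Lemma 5.2.** *(a) We have $\int_0^n\mathbb E\|\Delta m\|_2^2\,dt=2I(U;y_n)$. Hence $\mathbb E\|\Delta m\|_2^2\le6I(U;y_n)/(\eta n)$ on at least two thirds of $[(1-\eta)n,n]$. We call these $t$ good for $U$.*

*(b) We have $\mathbb E\|\Delta\gamma\|_1^2\le\mathbb E\|\gamma-\mathbb E[\gamma|y_t]\|_1^2\le4s\mathcal E_t$.*

*(c) If $U=e+(\eta/n)^{1/2}\xi'$ and $t\ge(1-\eta)n$, then $\mathcal E_t\le(1+3\eta)\mathcal R^0(D)+\mathbb E\|\Delta\gamma\|_2^2$.*

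*Proof.* (a) The identity of [8] states that $2I(m;y_n)=\int_0^n\operatorname{mmse}(m|y_t)\,dt$. Subtract its version conditional on $U$ and use (5.3). Since $U$ and $y_n$ are independent given $m$, we have $I(m;y_n)-I(m;y_n|U)=I(U;y_n)$. The second assertion is Markov's inequality.

(b) Draw $\gamma'$ from the posterior given $y_t$, conditionally independently of everything else. By Jensen's inequality, the first quantity is at most the second, and the second is at most

$$\mathbb E\|\gamma-\gamma'\|_1^2\le2s\,\mathbb E\|\gamma-\gamma'\|_2^2=4s\mathcal E_t.$$

(c) The vector $y_t-U$ equals $D\gamma$ plus independent white noise of variance $1/t+\eta/n\le(1+3\eta)/n$. The sparse vectors form a cone, so their minimax risk is proportional to the noise variance. Thus $\operatorname{mmse}(\gamma|y_t,U)\le(1+3\eta)\mathcal R^0(D)$, and (5.3) applies. ∎

The next bound is familiar from Gaussian process regression [20].

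**Lemma 5.3.** *For a bounded linear map $T:\mathcal H\to\mathbb R^k$ and $\beta,\lambda>0$,*

$$2I(f;Tf+\beta^{-1/2}\xi')\le\log\det(I+TT^*/\lambda)+\beta\lambda.$$

*Proof.* Put $V=I+TT^*/\lambda$. The information is at most the largest Kullback–Leibler divergence of $N(Tf,I/\beta)$ from $N(0,V/\beta)$ over $\|f\|_K\le1$. Now use $V^{-1}\preceq I$ and $T^*V^{-1}T\preceq\lambda I$. ∎

The following lemma uses an area argument of the kind found in [18].

**Lemma 5.4.** *If $\|Du\|_2^2\ge v\|u\|_2^2$ for all $2s$-sparse $u$, and $L\to\infty$, then $\mathcal R^0(D)\le(2+o(1))sL/(nv)$.*

*Proof.* Take $e=0$, and let $U$ be a set of size $s$ containing the support of $\gamma$. Then $I(U;y_n)\le s(L+1)$, and least squares gives $\operatorname{mmse}(m|y_t,U)\le s/t$. Integrate (5.3) over $[n/L,n]$. Lemma 5.2(a) and monotonicity give

$$n(1-1/L)\operatorname{mmse}(m|y_n)\le2s(L+1)+s\log L.$$

With $\gamma'$ as above, $\operatorname{mmse}(m|y_n)=\frac12\mathbb E\|D(\gamma-\gamma')\|_2^2\ge v\mathcal E_n$. ∎

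For lower bounds we use the classical *spike prior* with parameters $(k,G,v)$; compare [23]. Take $k$ disjoint groups of $G$ indices. Independently in each group, give one uniformly chosen coordinate the value $\pm\tau$ with a random sign, where

$$\tau^2=\frac{2(1-\eta)\log G}{nv}.$$

The other coordinates of the group are zero.

**Lemma 5.5.** *Let $\gamma$ have the spike prior, and let $y=\sum_j\gamma_jc_j+y_0+n^{-1/2}\xi$. Suppose that $\|c_j\|_2^2\le v$ and that $y_0$ is independent of $(\gamma,\xi)$. As $G\to\infty$, we have $\operatorname{mmse}(\gamma|y)\ge(1-o(1))k\tau^2$.*

*Proof.* Fix a group, and reveal $y_0$ and the other groups. Let $\pi$ be the posterior on the remaining $2G$ possibilities. The posterior mean of the group has squared norm at most $\tau^2\sum_i\pi_i^2\le\tau^2\max_i\pi_i$. It therefore suffices to show that $\mathbb E\max_i\pi_i\to0$.

This expectation is the success probability of the best decoder. Under the true possibility, its log likelihood ratio against pure noise has law $N(b,2b)$ with $b\le(1-\eta)\log G$. It exceeds $(1-\eta/2)\log G$ with probability $o(1)$. On the complementary event, a change of measure bounds the average success probability by $G^{1-\eta/2}/(2G)=o(1)$. ∎

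By Hoeffding's inequality, the columns of $D$ have squared norms at most $(1+\eta)\max_j\mathbb Ez_j^2$ w.h.p. Lemma 5.5 with $k=s$ and $G=\lfloor p/s\rfloor$ therefore gives

$$\mathcal R^0\ge(2-o_P(1))\frac{sL}{n\max_j\mathbb Ez_j^2}. \tag{5.4}$$

By (5.1) and (5.2), we have $\|Du\|_2\ge\|Z^Tu\|-o(1)\|u\|_2$ for $2s$-sparse $u$. Together with Lemma 5.4 and (5.4), this proves (2.1).

## Appendix.

**Proof of Theorem 2.1.** Define $Bh=\Sigma^{-1}\mathbb E[Z\zeta_X(h)]$, the bias caused by omitting the curve from the regression. The projection of $g_{u,h}$ onto the span of the $z_j$ is $Z^T(u+Bh)$. Put $\kappa_1^{-1/2}=\kappa^{-1/2}+\sigma^{-1/2}$, so that $\kappa_1\ge\kappa/4$. Condition A gives

$$\|u+Bh\|_2\le\sigma^{-1/2}\|g_{u,h}\|,\qquad \|Bh\|_2\le\kappa_1^{-1/2}\|g_{u,h}\|. \tag{A.1}$$

Taking $u=0$ in the first inequality shows that the singular values of $B$ satisfy

$$b_\ell^2\le\mu_\ell/\sigma\le\psi(d/\ell)^{2r}. \tag{A.2}$$

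Take $e=Ff$, and consider two pieces of side information,

$$U_1=Ff+(\eta/n)^{1/2}\xi',\qquad U_2=Bf+(n\kappa)^{-1/2}\xi''.$$

By data processing, $J_i:=I(U_i;y_n)\le I(U_i;f)$. Concavity gives, with expectation over the covariates,

$$\mathbb E\log\det(I+F^*F/\lambda)\le\sum_\ell\log(1+\mu_\ell/\lambda)=O(\lambda^{-1/(2r)}).$$

Apply Lemma 5.3 to $U_1$ with $\lambda=n^{-2r/(2r+1)}$, and to $U_2$ with $\lambda=\psi$. This yields

$$J_1/n=O_P(\kappa^{2r/(2r+1)}\psi),\qquad J_2/n=O(\kappa\psi).$$

Choose a $t$ that is good for both $U_i$, and write $\Delta_i$ for the corresponding increments. Since $\|\Delta_if\|_K\le2$, Lemma 5.2(a,b), (5.1) and (5.2) give

$$\big(\mathbb E\|g_{\Delta_i\gamma,\Delta_if}\|^2\big)^{1/2}\le\sqrt{\frac{6J_i}{\eta n}}+o(\sqrt\kappa)\big(\sqrt{\mathcal E_t}+\sqrt\psi\big). \tag{A.3}$$

By (A.1), we have $\|\Delta_1\gamma\|_2\le\|B\Delta_1f\|_2+\sigma^{-1/2}\|g_{\Delta_1\gamma,\Delta_1f}\|$. By (5.3), we have $\mathbb E\|B\Delta_1f\|_2^2\le\operatorname{mmse}(Bf|y_t)$. Lemma 5.2(c) now shows that

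$$\mathcal E_t\le(1+3\eta)\mathcal R^0+\Big[\operatorname{mmse}(Bf|y_t)^{1/2}+O_P(\kappa^{\frac r{2r+1}})\sqrt\psi+o(1)\big(\sqrt{\mathcal E_t}+\sqrt\psi\big)\Big]^2. \tag{A.4}$$

By (A.2), projecting $U_2$ onto the first $\min(\lfloor d\rfloor,p)$ left singular vectors of $B$ estimates $Bf$ with risk at most $2\psi$. Hence (5.3), (A.1) and (A.3) give

$$\operatorname{mmse}(Bf|y_t)\le2\psi+\mathbb E\|B\Delta_2f\|_2^2\le O(\psi)+o(1)\mathcal E_t.$$

Insert this into (A.4) and absorb the term $o(1)\mathcal E_t$, noting that $\mathcal E_t$ is finite. We obtain

$$\mathcal E_n\le\mathcal E_t\le(1+4\eta)\mathcal R^0+O_P(\psi).$$

Take the supremum over priors and rename $\eta$. The last assertion follows from (2.1). ∎

**Proof of Theorem 2.2(i).** We argue along subsequences. If $\kappa$ is bounded below, then $\psi=O(s/n)$ and Theorem 2.1 suffices. So assume $\kappa\to0$, which gives $\kappa_1\sim\kappa$. We keep the notation of the previous proof and sharpen the bound on $\operatorname{mmse}(Bf|y_t)$.

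Let $\nu^{2r+1}=(r+1)(2r+1)/r$, so that $P_r=\nu r/(r+1)$. Let $S$ be the symmetric matrix with eigenvalue $(1-(\ell/(\nu d))^r)_+$ on the $\ell$-th left singular vector of $B$. By (A.2) and comparison of a sum with an integral,

$$\|(I-S)B\|_{\rm op}^2+\frac{\|S\|_F^2}{n\kappa}\le\psi\Big(\nu^{-2r}+\frac{2r^2\nu}{(r+1)(2r+1)}\Big)=P_r\psi. \tag{A.5}$$

Let $\Gamma_k$ be the positive eigenvalues of the covariance of $Bf-\mathbb E[Bf|y_t]$, with orthonormal eigenvectors $o_k$. The variables

$$\chi_k=\Gamma_k^{-1/2}o_k^T\big(Bf-\mathbb E[Bf|y_t]\big)$$

are orthonormal, and they are orthogonal to all square integrable functions of $y_t$. Put $u_k=\mathbb E[\chi_k\gamma]$ and $h_k=\mathbb E[\chi_kf]$. This orthogonality, Lemma 5.2(b) and Bessel's inequality give

$$Du_k+Fh_k=-t^{-1/2}\mathbb E[\chi_k\xi],\qquad \|u_k\|_1\le2\sqrt{s\mathcal E_t},\qquad \sum_k\|h_k\|_K^2\le1.$$

Let $V_k=o_k^T(I-S)Bf$. Then $\sqrt{\Gamma_k}=\mathbb E[\chi_kV_k]+(So_k)^TBh_k$. By (A.1) and (5.1),

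$$\sqrt{\Gamma_k}\le\mathbb E[\chi_kV_k]+\frac{\|So_k\|_2}{\sqrt{t\kappa_1}}\|\mathbb E[\chi_k\xi]\|_2+\frac{a\|So_k\|_2}{\sqrt{\kappa_1}}\big(\|u_k\|_1+\|h_k\|_K\big).$$

The first two terms equal $\mathbb E[\chi_k(V_k+w^T\xi)]$ for a deterministic $w$ of length $\|So_k\|_2/\sqrt{t\kappa_1}$. Since $V_k$ and $\xi$ are independent, this is at most $(\mathbb EV_k^2+\|w\|_2^2)^{1/2}$. Taking the $\ell_2$ norm over $k$ gives

$$\operatorname{mmse}(Bf|y_t)^{1/2}\le\Big(\|(I-S)B\|_{\rm op}^2+\frac{\|S\|_F^2}{t\kappa_1}\Big)^{1/2}+\frac a{\sqrt{\kappa_1}}\big(2\|S\|_F\sqrt{s\mathcal E_t}+1\big).$$

By (A.5), the first term is at most $(1+o(1))\sqrt{P_r\psi/(1-\eta)}$. The second is $o(1)(\sqrt{\mathcal E_t}+\sqrt\psi)$, by (5.2), the bound $\|S\|_F^2=O(d)$ and the hypothesis $sda^2=o(\kappa)$. Substitute into (A.4), where the $O_P$ factor now tends to zero. Taking the supremum over priors and letting $\eta\downarrow0$ proves the first inequality. The second follows from (2.1). ∎

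**Proof of Theorem 2.2(ii).** Put

$$\lambda=\frac sn,\qquad \tau^2=\frac2n\max\Big\{\frac L\sigma,\frac{L_*}\kappa\Big\}.$$

Since $L_*\to\infty$, we have $1/(n\kappa)=o(\tau^2)$. We must show that $\mathcal R\le(1+o(1))s\tau^2$.

*Step 1: removing the slope.* We use the ridge transformation of [3]. Let

$$Q=(I+FF^*/\lambda)^{-1},\qquad D'=Q^{1/2}D,\qquad e=Q^{1/2}Ff.$$

Multiply the data by $Q^{1/2}$ and add independent $N(0,(I-Q)/n)$ noise. The result is $D'\gamma+e+n^{-1/2}\xi$, where $\|e\|_2^2\le\lambda$.

Define $\Sigma_\lambda\succeq\kappa I$ by $u^T\Sigma_\lambda u=\min_h\{\|g_{u,h}\|^2+\lambda\|h\|_K^2\}$. We also have $\|D'u\|_2^2=\min_h\{\|Du+Fh\|_2^2+\lambda\|h\|_K^2\}$. Applying (5.1) at the latter minimizer gives

$$(u^T\Sigma_\lambda u)^{1/2}\le c_n\|D'u\|_2+a\|u\|_1,\qquad c_n=1+a/\sqrt\lambda\to1. \tag{A.6}$$

Apply Lemma 5.2 to the transformed model, with $U$ as in part (c). Here $I(U;y_n)\le I(U;e)\le n\lambda/(2\eta)$ and $\|D'\Delta\gamma\|_2\le\|\Delta m\|_2+2\sqrt\lambda$. For a good $t$, (A.6) therefore gives

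$$\mathbb E\|\Delta\gamma\|_2^2\le O(\lambda/\kappa)+o(1)\mathcal E_t.$$

It follows that

$$\mathcal R\le(1+4\eta)\mathcal R^0(D')+o(s\tau^2). \tag{A.7}$$

*Step 2: few variances are inflated.* Let $\Omega=\Sigma_\lambda^{-1}$. By (A.1), for all $x,u,h$,

$$x^Tu\le\sigma^{-1/2}\|x\|_2\|g_{u,h}\|+\|B^*x\|_K\|h\|_K.$$

The Cauchy–Schwarz inequality then gives $\Omega\preceq I/\sigma+BB^*/\lambda$. Also $\Omega\preceq I/\kappa$. So the $\ell$-th largest eigenvalue of $\Omega$ is at most

$$\min\Big\{\frac1\kappa,\ \frac1\sigma+\frac{b_\ell^2}\lambda\Big\}\le\frac{1-\pi_\ell}\sigma+\pi_\ell\frac{1+\eta}\kappa,\qquad \pi_\ell=\min\Big\{1,\frac{\kappa b_\ell^2}{\eta\lambda}\Big\}.$$

By (A.2), $\sum_{\ell\le p}\pi_\ell=O(\min\{p,(d^{2r+1}/s)^{1/(2r)}\})=O(se^{L_*})$.

The function $\varphi(v)=v\exp(-(1+\eta)n\tau^2/(2v))$ is increasing and convex. The diagonal of $\Omega$ is majorized by its eigenvalues. Hence

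$$\sum_j\varphi(\Omega_{jj})\le p\,\varphi(1/\sigma)+O(se^{L_*})\,\varphi\big((1+\eta)/\kappa\big)=O(s/\kappa). \tag{A.8}$$

*Step 3: bounding $\mathcal R^0(D')$.* Let $y=D'\gamma+n^{-1/2}\xi$ with $\gamma$ fixed and $s$-sparse. We threshold a debiased estimator, as in [26, 10].

By (A.6), $|u_j|\le\Omega_{jj}^{1/2}(c_n\|D'u\|_2+a\|u\|_1)$ for all $u$. The Hahn–Banach theorem therefore provides a matrix $W=(w_1,\dots,w_p)$ with

$$\|w_j\|_2^2\le c_n^2\Omega_{jj},\qquad \max_{j,k}|(W^TD'-I)_{jk}|\le\alpha:=a/\sqrt\kappa.$$

Condition E gives $s^2\alpha^2\log p=O(s^3/(n\kappa))=O(s^3/d^3)=o(1)$. Put $\vartheta=n^{-1/2}W^T\xi$. Its coordinates have variances $o(\tau^2)$.

Following [11], let $\tilde\gamma$ minimize $\|u\|_1+2s\|W^T(y-D'u)\|_\infty$. Write $\delta=\tilde\gamma-\gamma$ and $\hat e=\|W^T(y-D'\tilde\gamma)\|_\infty$. Optimality and the bound on $W^TD'-I$ give

$$\|\delta\|_1\le2s\|\delta\|_\infty+2s(\|\vartheta\|_\infty-\hat e),\qquad \|\delta\|_\infty\le\|\vartheta\|_\infty+\hat e+\alpha\|\delta\|_1.$$

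Thus $\|\delta\|_1\le8s\|\vartheta\|_\infty$ once $s\alpha\le1/4$. Consequently $\tilde\gamma+W^T(y-D'\tilde\gamma)$ differs from $\gamma+\vartheta$ by at most $8s\alpha\|\vartheta\|_\infty$ in each coordinate.

Let $\hat\gamma$ be the soft thresholding of this vector at level $(1+2\eta)\tau$. With $H=(8s\alpha\|\vartheta\|_\infty-\eta\tau)_+$, we have

$$|\hat\gamma_j-\gamma_j|\le\begin{cases}(1+3\eta)\tau+|\vartheta_j|+H,&\gamma_j\ne0,\\ (|\vartheta_j|-(1+\eta)\tau)_++H,&\gamma_j=0.\end{cases}$$

For $V\sim N(0,v)$ and $c\ge0$, we have $\mathbb E(|V|-c)_+^2\le ve^{-c^2/(2v)}$. Each $8s\alpha\vartheta_j$ has variance $o(\tau^2/\log p)$, so $p\,\mathbb EH^2=o(\tau^2)$. Once $c_n^2\le1+\eta$, (A.8) gives

$$\sum_j\mathbb E(|\vartheta_j|-(1+\eta)\tau)_+^2\le\frac{c_n^2}n\sum_j\varphi(\Omega_{jj})=o(s\tau^2).$$

Hence $\mathcal R^0(D')\le((1+3\eta)^2+o(1))s\tau^2$. Combine this with (A.7) and let $\eta\downarrow0$. ∎

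**Proof of Theorem 2.3.** Use the design (3.4). Since $|x_j-\bar x_j|\le\delta x_j^2/2$ and $\mathbb Ex_j^4\le3$, we have $\mathbb E(x_j-\bar x_j)^2\le\delta^2$.

We first bound the oracle risk. By symmetry, $\mathbb E[\bar x_j\omega]$ is $c_0$ times the $j$-th column of $A$, where $c_0=\mathbb E[x_j\bar x_j]\ge1-\delta$ does not depend on $j$. For $2s$-sparse $u$, Bessel's inequality gives

$$u^T\Sigma u\ge(1-\rho)\|u\|_2^2+\rho c_0^2\|Au\|_2^2\ge(1-3\rho\delta)\|u\|_2^2.$$

Lemmas 5.1 and 5.4 then yield $\mathcal R^0\le(2+o_P(1))sL/(n(1-3\rho\delta))$.

Next give $\gamma$ the spike prior with parameters $(s,\lfloor p/s\rfloor,v)$, where $v=1-\rho+\rho\delta$. Choose $f$ so that $\zeta_X(f)=-\sqrt\rho\,(A\gamma)^T\omega$. Then

$$g_{\gamma,f}=\sum_j\gamma_j\big[\sqrt\rho(\bar x_j-x_j)+\sqrt{1-\rho}\,\omega_j'\big],\qquad \|f\|_K^2\le\frac{4\rho q^{2r}sL}{Mn\kappa}\le C\rho\frac{(sL)^{2r+1}}n,$$

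where $C$ does not depend on $\rho$ or $\eta$. The bracketed variables are uniformly sub-Gaussian and have second moments at most $1-\rho+\rho\delta^2$. Since $\log p=o(n)$, their empirical second moments are all at most $v$ w.h.p.

Provided that $\|f\|_K\le1$, Lemma 5.5 with $\eta\downarrow0$ gives

$$\frac{\mathcal R}{\mathcal R^0}\ge\frac{1-3\rho\delta}{1-\rho+\rho\delta}-o_P(1).$$

The fraction exceeds one because $\delta<1/4$. In case (i), a small constant $\rho$ ensures $\|f\|_K\le1$. In case (ii), we may take $\rho=1-\kappa$ and any fixed $\delta$, and the fraction tends to $1/\kappa$ as $\delta\downarrow0$. ∎

**Proof of Theorem 2.5.** Suppose first that $d/s\to\infty$. The term $2sL/(n\sigma)$ comes from (5.4). For the other term, put the spike prior with parameters $(s,G,\kappa)$ on the first $sG$ coordinates, where $G=\lfloor e^{L_*}/L_*\rfloor$, and take $f=f_\gamma$. By (3.3),

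$$\|f\|_K^2\le\psi^{-1}\Big(\frac{sG}d\Big)^{2r}\frac{2sL_*}{n\kappa}\le2L_*^{1-2r}\le1$$

for large $n$. Also by (3.3), the effective columns have squared norm exactly $\kappa$. Lemma 5.5 gives $\mathcal R\ge(1-\eta-o(1))\,2sL_*/(n\kappa)$, and we let $\eta\downarrow0$.

Now suppose that $d=O(s)$. Put $N=\lfloor\min(\nu d,s/2)\rfloor$, with $\nu$ as in (A.5). For $\eta N\le j\le N$, draw independent variables

$$\theta_j\sim N(0,v_j),\qquad v_j=\frac{1-\eta}{n\kappa}\big((N/j)^r-1\big),$$

and set the other $\theta_j$ to zero. On the coordinates beyond $N$, draw an independent $\gamma'$ from the spike prior with parameters $(s-N,\lfloor(p-N)/s\rfloor,(1+\eta)\sigma)$. Let $\gamma=\theta+\gamma'$ and $f=f_\theta$. Then $\gamma$ is $s$-sparse.

If all other coordinates are revealed, then by (3.3) the coordinate $\theta_j$ is observed with noise variance $1/(n\kappa)$. Its Bayes risk is thus at least

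$$\frac{v_j}{1+n\kappa v_j}\ge\frac{1-\eta}{n\kappa}\big(1-(j/N)^r\big).$$

Sum over $j$ and apply Lemma 5.5 to $\gamma'$. W.h.p. the total Bayes risk is at least

$$(1-3\eta-o(1))\Big(\frac{2(s-N)L}{n\sigma}+\frac r{r+1}\,\frac N{n\kappa}\Big). \tag{A.9}$$

It remains to enforce the constraint on $f$. The variable $T=\psi^{-1}\sum_j(j/d)^{2r}\theta_j^2$ bounds $\|f\|_K^2$ and has variance $O(1/N)$. Its mean is at most

$$(1-\eta+o(1))\,\nu^{2r+1}\int_0^1(x^r-x^{2r})\,dx=1-\eta+o(1).$$

So $T\le1$ with prior probability tending to one.

Put $\Psi=sL/n+\psi$. On $\{T\le1\}$ we have $\|\gamma\|_2^2\le C\Psi$, because $\theta_j=0$ for $j<\eta N$. Projecting an estimator onto this ball does not increase its loss on that event. Since $\mathbb E\|\gamma\|_2^4=O(\Psi^2)$, the Cauchy–Schwarz inequality shows that $\{T>1\}$ contributes $o(\Psi)$ to the Bayes risk of the projected estimator. Hence $\mathcal R$ is at least (A.9) minus $o(\Psi)$.

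If $d/s\to0$, then $N\sim\nu d=o(s)$, and letting $\eta\downarrow0$ gives the stated constant. If $d\asymp s$, then (A.9) with $\eta=1/4$ has order $\Psi$. ∎
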